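\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\begin{center}
\large{\textbf{The Lower Limit of Supremum Norm Adaptation:\\ Lattice Designs and Anisotropic Besov Spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In Gaussian white noise, adaptation to anisotropic smoothness costs nothing in supremum norm. For regression on a nearly uniform fixed design in $[0,1]^d$, Yoo, Rivoirard and Rousseau needed the harmonic mean of the smoothness to exceed $d/2$, and they conjectured that such a limit is not an artefact of the proof. We show that for $d\geq2$ the limit is real, that it is located at $d/2$, and that it binds every procedure, Bayesian or not. On well-spread lattice designs, such as those of Fibonacci and Frolov, we determine up to constants all families of rates that one estimator can attain. Each anisotropic class can be estimated at its minimax rate, but below the limit adaptation costs a power of the sample size. Above it, a spike-and-slab posterior adapts. We then construct an explicit design with no lower limit and the same discrepancy bound as a Frolov lattice. It is the union of just two lattices, and the proof rests on Schmidt's subspace theorem.
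\end{abstract}

\noindent\textbf{Keywords:} Supremum norm, Adaptation, Anisotropic Besov space, Low-discrepancy design, Aliasing, Spike-and-slab, Subspace theorem.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62C20, 62G20, 11K38, 11J87

\section{Introduction}
We observe
\begin{align}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dotsc,n,
\end{align}
at fixed points $X_i\in[0,1]^d$, with independent $\mathrm{N}(0,\sigma^2)$ errors. Let $f$ have smoothness $\alpha_l$ in the $l$th coordinate, and let $\alpha^*$ be the harmonic mean of $\alpha_1,\dotsc,\alpha_d$. If the design is well spread, the minimax rate in supremum norm is $(\log n/n)^{\alpha^*/(2\alpha^*+d)}$. We ask when one procedure attains this rate without knowing $\alpha$.

In white noise, anisotropic adaptation requires no minimal smoothness; see Neumann \cite{neumann} and Kerkyacharian et al.\ \cite{klp} for integrated losses, and Bertin \cite{bertin} and Goldenshluger and Lepski \cite{gl} for the supremum norm. Hoffmann et al.\ \cite{hrs} proved that a spike-and-slab posterior adapts in supremum norm in univariate white noise. Yoo, Rivoirard and Rousseau \cite{yrr} took this prior to the model \eqref{eq:model}, with designs of very small discrepancy, and their argument requires $\alpha^*>d/2$. Related restrictions occur in Gin\'e and Nickl \cite{gn} and Castillo \cite{castillo}. In Section 4.1 of \cite{yrr} it is conjectured that the limit is not caused by the method of proof. Since Lepski's method and thresholding appear to be free of it, a conflict between Bayesian procedures and the supremum norm is offered there as a possible cause. Later work in dimension one points the other way: Naulet \cite{naulet} and Ro\v{c}kov\'a and Rousseau \cite{rr} obtain adaptive posterior rates below smoothness $1/2$.

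We find that for $d\geq2$ the limit is real, and that its cause is the design. There are three results.
\begin{enumerate}
\item On a well-spread lattice, we characterize all attainable families of adaptive rates, including their logarithmic factors (Theorem \ref{th:main}). Minimax adaptation over every bounded subset of $\{\alpha^*\geq\alpha_0\}$ is possible if and only if $\alpha_0\geq d/2$. Below this value every procedure loses a power of $n$, although each class on its own is estimable at the usual rate.
\item On every design of low discrepancy, a spike-and-slab posterior adapts throughout the range above the limit (Theorem \ref{th:post}). So on such lattices the Bayesian and the frequentist limits coincide.
\item On the union of a Frolov lattice and one suitably dilated copy, there is no lower limit (Theorem \ref{th:two}). This design is deterministic, does not depend on the range of smoothness, and has the best known order of discrepancy.
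\end{enumerate}
In particular, the usual measures of uniformity do not decide whether a design permits adaptation.

The obstruction is aliasing. Byrenheid et al.\ \cite{bkuv} showed that every rank-1 lattice confuses two frequencies on the coordinate axes, and deduced that lattices are suboptimal for noiseless recovery under dominating mixed smoothness. Our lower bound uses their idea. The difference is that the lattice is now optimal for each class, and the confusion is between two classes. Known remedies for aliasing in the mixed smoothness problem include unions of a number of lattices, or of shifts of one lattice, that grows with $n$; see K\"ammerer and Volkmer \cite{kv}, Cai et al.\ \cite{cdg} and Du and Dick \cite{dd}. Adcock and Gupta \cite{ag} treat recovery under unknown anisotropy from random samples. To our knowledge, neither the characterization in Theorem \ref{th:main} nor the sufficiency of two lattices has appeared before.

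Our upper bounds compare the classes two at a time, in the spirit of the between-class modulus of Cai and Low \cite{cl}. The estimator fits the data in a multiscale norm, as in Nemirovski \cite{nem}. The main work is to reconstruct a difference of two functions of different smoothness from its values on the design. With two lattices we do this by letting each lattice correct the error left by the other, an iteration of a kind familiar in irregular sampling \cite{fg}. A Diophantine argument shows that the error is essentially gone after a bounded number of steps.

Section \ref{sec:not} fixes notation, and Section \ref{sec:setup} describes the classes, the designs and the prior. Sections \ref{sec:result} and \ref{sec:two} state the results. They are proved in Section \ref{sec:proof}, with the help of the lemmas in Section \ref{sec:tech}.

\section{Notations}\label{sec:not}
Throughout, $d\geq2$. We fix $R>0$, $0<\sigma_-\leq\sigma_+$, $0<\alpha_-\leq\alpha_+$ and an integer $m>\alpha_+$. Smoothness vectors lie in $[\alpha_-,\alpha_+]^d$. The true parameter is $(f_0,\sigma_0)$, with $\sigma_0\in[\sigma_-,\sigma_+]$ unknown, and $\E_0$ is the corresponding expectation. The relation $x\lesssim y$ means $x\leq Cy$ for all large $n$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants may depend on the fixed quantities, on the constants in the design conditions and on the prior. They never depend on $n$, on the smoothness vectors or on $(f_0,\sigma_0)$.

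We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, $|j|=\sum_lj_l$ for $j\in\mathbb{N}_0^d$, and $\|\cdot\|$ for the Euclidean norm. For $w\in\R^n$ and a function $h$, let $\langle w,h\rangle=\sum_iw_ih(X_i)$. Boxes have sides parallel to the axes. The dual of a lattice $\Gamma\subset\R^d$ is $\Gamma^*=\{\xi:\xi\cdot x\in\mathbb{Z}\text{ for all }x\in\Gamma\}$. Finally,
\begin{align*}
s(\alpha)=\sum_{l=1}^d\frac1{\alpha_l}=\frac d{\alpha^*},\qquad
\epsilon_n(\alpha)=\Big(\frac{\log n}n\Big)^{1/(2+s(\alpha))},\qquad
\delta_n(\alpha,\beta)=n^{-1/s(\alpha\wedge\beta)}.
\end{align*}

\section{Function classes, designs and prior}\label{sec:setup}
\begin{definition}[Anisotropic Besov ball]
The class $\B^\alpha(R)$ consists of the continuous $f$ on $[0,1]^d$ such that $\|f\|_\infty\leq R$ and
\[
|\Delta^m_{ue_l}f(x)|\leq Ru^{\alpha_l}
\]
whenever $1\leq l\leq d$, $u>0$ and $x,x+mue_l\in[0,1]^d$. Here $\Delta^m_{ue_l}$ is the $m$th difference with step $u$ in coordinate $l$.
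\end{definition}
This is the classical Nikol'skii--Besov scale $B^\alpha_{\infty,\infty}$. The norm in \cite{yrr} weights wavelet coefficients by a product over the coordinates and defines a different scale. We use the classical one, for which $\epsilon_n(\alpha)$ is the minimax rate.

\begin{definition}
Let $\A\subset[\alpha_-,\alpha_+]^d$. A family of rates $r_n:\A\to(0,\infty)$ is \emph{attainable} if there are estimators $\widehat f_n$ with
\[
\E_0\|\widehat f_n-f_0\|_\infty\lesssim r_n(\alpha)\qquad\text{for all }\alpha\in\A,\ f_0\in\B^\alpha(R).
\]
\end{definition}

We use three conditions on a sequence of designs. The sample size may run through a subsequence.
\begin{itemize}
\item[(L)] \emph{Lattice.} The design is contained in a translate of a lattice of determinant $\gtrsim1/n$.
\item[(S)] \emph{Well spread.} For some constant $C_1$, every open box in $[0,1]^d$ of volume at least $C_1/n$ contains a design point.
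\item[(D)] \emph{Low discrepancy.} For some $b_0\geq0$, the supremum distance $\disc_n$ between the empirical distribution function of the design and the uniform one is $O((\log n)^{b_0}/n)$.
\end{itemize}
The assumption in \cite{yrr} is (D) with $b_0=0$. By Roth's theorem \cite{roth} no design satisfies it when $d\geq2$, so the logarithm has to be allowed.

Regular grids and the nodes of all lattice rules satisfy (L). A lattice $\Gamma$ is \emph{admissible} if $|x_1\cdots x_d|$ is bounded away from zero on $\Gamma\setminus\{0\}$. Skriganov \cite{skr} proved that for such a lattice and every box $B\subset\R^d$,
\begin{align}\label{eq:skr}
\big|\#(\Gamma\cap B)-\vol(B)/\det\Gamma\big|\leq C_\Gamma\{\log(2+\vol(B))\}^{d-1}.
\end{align}
Hence the \emph{Frolov design} $N^{-1/d}\Gamma\cap[0,1]^d$ has $n\asymp N$ points and satisfies (L), (S) and (D), with $b_0=d-1$; see also \cite{ullrich}. The Fibonacci lattices in the plane satisfy all three conditions as well.

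For the prior, take continuously differentiable Cohen--Daubechies--Vial wavelets \cite{cdv} with at least $m$ vanishing moments. Number the levels so that level $0$ consists of the scaling functions and levels $1,2,\dotsc$ of the wavelets. The tensor products $\psi_{j,k}$, $j\in\mathbb{N}_0^d$, form an orthonormal basis of $L_2([0,1]^d)$. Given a finite $\J_n\subset\mathbb{N}_0^d$, let
\begin{align}\label{eq:prior}
f=\sum_{j\in\J_n}\sum_k\theta_{j,k}\psi_{j,k},\qquad
\theta_{j,k}\overset{\text{i.i.d.}}{\sim}(1-n^{-\lambda})\delta_0+n^{-\lambda}\,\mathrm{Laplace}(1),
\end{align}
with a fixed $\lambda\geq49(\sigma_+/\sigma_-)^2+2$. Independently, $\sigma$ has an arbitrary prior on $[\sigma_-,\sigma_+]$.

\section{Adaptive rates and posterior contraction}\label{sec:result}
We begin with the obstruction.

\begin{proposition}\label{prop:alias}
Assume (L). For all $\alpha,\beta$ there are $f\in\B^\alpha(R)$ and $g\in\B^\beta(R)$ that agree at every design point and satisfy $\|f-g\|_1\gtrsim\delta_n(\alpha,\beta)$.
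\end{proposition}

The next theorem says that, apart from noise, this is the only obstruction.

\begin{theorem}[All attainable rates]\label{th:main}
Let $\A\subset[\alpha_-,\alpha_+]^d$ and $r_n:\A\to(0,\infty)$. Consider the conditions
\begin{align}\label{eq:char}
r_n(\alpha)\gtrsim\epsilon_n(\alpha),\qquad r_n(\alpha)\vee r_n(\beta)\gtrsim\delta_n(\alpha,\beta)\qquad\text{for all }\alpha,\beta\in\A.
\end{align}
(a) Under (L), every attainable family satisfies \eqref{eq:char}. The first condition is necessary on every design.\\
(b) Under (S), every family satisfying \eqref{eq:char} is attainable.
\end{theorem}

For $0<\alpha_0\leq\alpha_+$, put $\A(\alpha_0)=\{\alpha\in(0,\alpha_+]^d:\alpha^*\geq\alpha_0\}$. When using this set we take $\alpha_-=\alpha_0/d$, so that it lies in $[\alpha_-,\alpha_+]^d$.

\begin{corollary}[The lower limit]\label{cor:limit}
Assume (L) and (S). The minimax rates $\epsilon_n$ are attainable over $\A$ if and only if
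\begin{align}\label{eq:pair}
\min\Big\{\sum_{l=1}^d\Big(\frac1{\alpha_l}-\frac1{\beta_l}\Big)_+,\ \sum_{l=1}^d\Big(\frac1{\beta_l}-\frac1{\alpha_l}\Big)_+\Big\}\leq2\qquad\text{for all }\alpha,\beta\in\A.
\end{align}
This always holds for a single class. For $\A(\alpha_0)$ it holds if and only if
\begin{align}\label{eq:limit}
\frac1{\alpha_0}\leq\frac2d+\frac1{\alpha_+}.
\end{align}
Thus adaptation over $\A(\alpha_0)$ is possible for every $\alpha_+$ if and only if $\alpha_0\geq d/2$.
\end{corollary}

The spike-and-slab posterior covers the range \eqref{eq:limit}, apart from its endpoint.

\begin{theorem}[Posterior contraction]\label{th:post}
Assume (D), let $m_n=n/(\log n)^{b_0+d+1}$, and use the prior \eqref{eq:prior}. For some constant $C$,
\[
\sup_{\alpha\in\A}\ \sup_{f_0\in\B^\alpha(R)}\E_0\Pi\big(\|f-f_0\|_\infty>Cr_n(\alpha)\,\big|\,Y\big)\lesssim\frac1n
\]
in each of the following cases.\\
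(a) $\A=[\alpha_-,\alpha_+]^d$, $\J_n=\{j:2^{|j|}\leq\sqrt{m_n}\}$ and $r_n(\alpha)=\epsilon_n(\alpha)+(\log n)^{2d}m_n^{-\alpha^*/(2d)}$. This rate is minimax for every $\alpha^*>d/2$.\\
(b) $\A=\A(\alpha_0)$ with strict inequality in \eqref{eq:limit}, $r_n=\epsilon_n$, and, for a small fixed $\eta>0$,
\[
\J_n=\bigcup_{\alpha\in\A}\Big\{j:\max_l\alpha_lj_l\leq\frac{(1+\eta)\log_2n}{2+s(\alpha)}\Big\}.
\]
\end{theorem}

\subsection{Discussion: what the limit means}
The two functions in Proposition \ref{prop:alias} give the data the same law, whatever the distribution of the errors. So no posterior can contract at a rate $o(\delta_n(\alpha,\beta))$ on both classes, in any $L_p$-norm with $1\leq p\leq\infty$. Theorems on adaptation in the empirical norm, such as those in \cite{baraud,bpd}, cannot detect this, because the two functions are at empirical distance zero.

The functions need not be very rough. For $d=6$, $\alpha=(1,1,1,4,4,4)$ and $\beta=(4,4,4,1,1,1)$, both minimax rates are $(\log n/n)^{4/23}$, but no estimator on a lattice does better than $n^{-1/6}$ on both classes.

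Below the limit, the pair used in the proof of Corollary \ref{cor:limit} has $\alpha^*=\beta^*=\alpha_0$ and $\delta_n(\alpha,\beta)=n^{-1/(2d/\alpha_0-d/\alpha_+)}$. Letting $\alpha_+$ grow, we see that the exponent $\alpha^*/(2d)$ in Theorem \ref{th:post}(a) is the best one that depends on $\alpha^*$ alone.

\begin{remark}
The obstruction also occurs off lattices. Take the Hammersley points $(x,y)=(0.t_1\dotsc t_J,\,0.t_J\dotsc t_1)$ in base two, with $n=2^J$. Let $\alpha_1\leq\beta_1$ and $\beta_2\leq\alpha_2$, and choose $J_1+J_2=J$ with $2^{-J_1\alpha_1}\asymp2^{-J_2\beta_2}\asymp\delta_n$. On the design, the fractional part $\{2^{J_2}y\}$ is a function of $\lfloor2^{J_1}x\rfloor$, and $\{2^{J_1}x\}$ is a function of $\lfloor2^{J_2}y\rfloor$. Let $\phi\in C_c^\infty(0,1)$ with $\phi(1/2)=1$. For small $c$, the values $c\delta_n\phi(\{2^{J_1}x\})\phi(\{2^{J_2}y\})$ are therefore interpolated by a function of $x$ in $\B^\alpha(R)$, and by a function of $y$ in $\B^\beta(R)$. The first takes the value $c\delta_n$, while the second vanishes at $y=0$.
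\end{remark}

\section{Two lattices remove the limit}\label{sec:two}
Let $F$ be a totally real number field of degree $d$, with ring of integers $\mathcal O$ and real embeddings $\tau_1,\dotsc,\tau_d$. Write $\tau=(\tau_1,\dotsc,\tau_d)$ and let $\Gamma$ be the dual of the lattice $\tau(\mathcal O)$. It is the image under $\tau$ of a fractional ideal, so it is admissible. Fix a prime $p$ that is not a square in $F$. For $d=2$, one may take $F=\mathbb{Q}(\sqrt5)$ and $p=2$. Put
\[
\Gamma_1=N^{-1/d}\Gamma,\qquad\Gamma_2=p^{-1/2}N^{-1/d}\Gamma.
\]
The \emph{double lattice design} lists the points of $\Gamma_1\cap[0,1]^d$ and then those of $\Gamma_2\cap[0,1]^d$. For a prescribed $n$, take the largest integer $N$ for which the list has at most $n$ entries, and add arbitrary points. By \eqref{eq:skr}, $N\asymp n$, only $O((\log n)^{d-1})$ points are added, and $\disc_n\lesssim(\log n)^{d-1}/n$.

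\begin{theorem}[No lower limit]\label{th:two}
On the double lattice design, the minimax rates $\epsilon_n$ are attainable over $[\alpha_-,\alpha_+]^d$, for all $0<\alpha_-\leq\alpha_+<\infty$.
\end{theorem}

Each half of this design is subject to Corollary \ref{cor:limit}, and each half confuses many pairs of frequencies. The reason the union works is that a confusion left unresolved by both halves would have to continue along a long chain of frequencies, with steps taken alternately in $\Gamma_1^*$ and $\Gamma_2^*$. Lemma \ref{lem:chain} shows that such chains have bounded length.

The theorem has two limitations. The subspace theorem is ineffective, so we obtain no explicit sample size from which the bound holds. Also, the procedure is an estimator. We do not know whether the posterior of \eqref{eq:prior}, with a larger $\J_n$, adapts below the limit on this design.

\section{Proofs}\label{sec:proof}
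\subsection{Lower bounds}
\begin{proof}[Proof of Proposition \ref{prop:alias}]
Let the design lie in $z+\Lambda$, where $\det\Lambda^*\leq C^dn$ and $C\geq1$. Put $\delta=\delta_n(\alpha,\beta)$ and $q_l=C\delta^{-1/(\alpha_l\wedge\beta_l)}\geq1$. Then $\prod_lq_l=C^dn$. By Minkowski's theorem there is a nonzero $\xi\in\Lambda^*$ with $|\xi_l|\leq q_l$ for all $l$. If $\max_l|\xi_l|<1$, replace $\xi$ by its first integer multiple for which this maximum is at least one. In either case $\max_l|\xi_l|\geq1$ and $|\xi_l|\leq2q_l$.

Write $\xi=\xi'+\xi''$, where $\xi'$ keeps the coordinates with $\alpha_l\leq\beta_l$ and $\xi''$ keeps the others. For a phase $\phi$, let
\[
f(x)=c\delta\cos\{2\pi\xi'\cdot(x-z)+\phi\},\qquad g(x)=c\delta\cos\{-2\pi\xi''\cdot(x-z)+\phi\}.
\]
We have $|\Delta^m_{ue_l}f|\leq c\delta2^m(\pi|\xi_l'|u)^{\alpha_l}$ and $|\xi'_l|^{\alpha_l}\lesssim1/\delta$. Thus $f\in\B^\alpha(R)$ for a small constant $c$, and likewise $g\in\B^\beta(R)$. Moreover,
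\[
f(x)-g(x)=-2c\delta\,\sin\{\pi(\xi'-\xi'')\cdot(x-z)+\phi\}\,\sin\{\pi\xi\cdot(x-z)\}.
\]
The last factor vanishes on $z+\Lambda$. Its $L_1$-norm is at least $1/\pi$, as one sees by integrating first in a coordinate with $|\xi_l|\geq1$. The average of $\|f-g\|_1$ over $\phi\in[0,2\pi]$ is therefore at least $4c\delta/\pi^2$, and some $\phi$ achieves this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Any estimator has the same law under the two functions of Proposition \ref{prop:alias}. Its two risks therefore add up to at least $\|f-g\|_\infty\gtrsim\delta_n(\alpha,\beta)$. This is the second condition.

The first follows by the usual argument. Let $t=\epsilon_n(\alpha)$ and cut coordinate $l$ into $\lceil t^{-1/\alpha_l}\rceil$ equal parts. This gives $M\geq t^{-s(\alpha)}$ cells, with $\log M\gtrsim\log n$. At least half of the cells have at most $2n/M$ design points in their interior. Each such cell carries a smooth bump of height $ct$ that belongs to $\B^\alpha(R)$ if $c$ is small. The Kullback--Leibler divergence between the laws under this bump and under zero is at most $nc^2t^2/(M\sigma_-^2)\leq c^2\sigma_-^{-2}\log n$. For small $c$, Theorem 2.5 of \cite{tsy} bounds the minimax risk below by a multiple of $t$.
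\end{proof}

\subsection{From reconstruction weights to adaptive estimators}\label{sec:weights}
Given $\alpha,\beta$ and $0<t<1$, let $a_l$ and $b_l$ be the integer powers of two with
\begin{align}\label{eq:ab}
t^{1/\alpha_l}\leq a_l<2t^{1/\alpha_l},\qquad t^{1/\beta_l}\leq b_l<2t^{1/\beta_l}.
\end{align}
Put $V=\min(\prod_la_l,\prod_lb_l)$ and $\bar a=\max_l(a_l\vee b_l)$. We only use $t\leq t_0$, where the constant $t_0$ is small enough to ensure $\bar a\leq1/10$.

We take the kernel of \cite{klp} and combine two bandwidths by convolution, as in \cite{gl}. Let $\phi\in C_c^\infty(0,1/m)$ have integral one, and set
\begin{gather*}
\kappa(u)=\sum_{i=1}^m(-1)^{i+1}\binom mi\frac1i\,\phi\Big(\frac ui\Big),\qquad H_a(u)=\prod_{l=1}^d\frac1{a_l}\kappa\Big(\frac{u_l}{a_l}\Big),\\
H=H_a+H_b-H_a*H_b,\qquad Kh(x)=\int H(y-x)h(y)\,dy.
\end{gather*}
Functions on the cube are extended by zero. The kernel $H$ is supported in $[0,2\bar a]^d$. Each of its three terms is supported in a box of some volume $U\geq V$ and is $O(1/U)$. In particular $\|H\|_1\lesssim1$ and $\|H\|_2^2\lesssim1/V$.

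We use this one-sided kernel at points $x\in[0,1/2]^d$. For the other corners of the cube, replace $\kappa(u)$ by $\kappa(-u)$ in the appropriate coordinates. Nothing else in the arguments changes.

\begin{lemma}\label{lem:est}
Let $r_n\gtrsim\epsilon_n$ on $\A$. Suppose there are constants $C_0,C,t_0>0$ with the following property for large $n$. Whenever $\alpha,\beta\in\A$, $C_0\{r_n(\alpha)\vee r_n(\beta)\}\leq t\leq t_0$ and $x\in[0,1]^d$, there is $w\in\R^n$, depending only on $a,b,x$ and the design, such that
\begin{align}\label{eq:rep}
\|w\|\leq C(nV)^{-1/2},\qquad|h(x)-\langle w,h\rangle|\leq Ct+\tfrac12\|h\|_\infty
\end{align}
for all $h=f-g$ with $f\in\B^\alpha(R)$ and $g\in\B^\beta(R)$. Then $r_n$ is attainable.
\end{lemma}
\begin{proof}
Enlarging $C_0$, we may assume that $t\geq\epsilon_n(\alpha)\vee\epsilon_n(\beta)$ for all the triples $(\alpha,\beta,t)$ in the statement. Then \eqref{eq:ab} gives $nV\geq t^{-2}\log n$. Hence $\|w\|\lesssim t/\sqrt{\log n}$, and $a_l,b_l\geq1/n$.

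Let $\mathcal W$ be the set of nonzero vectors $w$ that arise when $x$ runs over the grid $(n^{-2}\mathbb{Z})^d\cap[0,1]^d$. There are $O((\log n)^{2d})$ pairs $(a,b)$, so $\#\mathcal W\leq n^{2d+1}$ for large $n$. Say that a function $g$ \emph{passes} if
\[
|\langle w,Y-g\rangle|<A\|w\|\sqrt{\log n}\quad\text{for all }w\in\mathcal W,\qquad A=2\sigma_+\sqrt{d+1}.
\]
By the Gaussian tail bound, $f_0$ passes with probability at least $1-2/n$.

For each integer $i$, enumerate a countable dense subset of $\bigcup\{\B^\beta(R):\beta\in\A,\ r_n(\beta)\leq2^i\}$. Take the smallest $i$ whose list contains a function that passes, and let $\widehat f_n$ be the first such function. Put $\widehat f_n=0$ if there is none. This estimator is measurable.

Suppose that $f_0\in\B^\alpha(R)$ passes. Passing is an open condition, so $\widehat f_n$ passes and lies in some $\B^\beta(R)$ with $r_n(\beta)\leq2r_n(\alpha)$. Let $h=f_0-\widehat f_n$ and $t=2C_0r_n(\alpha)$. If $t>t_0$, then $\|h\|_\infty\leq2R\lesssim t$. Otherwise the weights attached to $(\alpha,\beta,t)$ and a grid point $x$ satisfy $|\langle w,h\rangle|\leq2A\|w\|\sqrt{\log n}\lesssim t$. By \eqref{eq:rep}, $|h(x)|\leq O(t)+\|h\|_\infty/2$ on the grid. By Lemma \ref{lem:kernel}(b), moving off the grid costs $O(t+1/n)=O(t)$. So again $\|h\|_\infty\lesssim t$.

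The event that $f_0$ does not pass adds at most $4R/n\lesssim r_n(\alpha)$ to the risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
We verify \eqref{eq:rep}. For an integer constant $T$ to be chosen, divide the cube into cells with sides $(a_l\wedge b_l)/T$. By \eqref{eq:ab}, their volume satisfies
\[
U\geq T^{-d}t^{s(\alpha\wedge\beta)}=T^{-d}\{t/\delta_n(\alpha,\beta)\}^{s(\alpha\wedge\beta)}n^{-1}.
\]
By \eqref{eq:char} and $s(\alpha\wedge\beta)\geq d/\alpha_+$, we have $U\geq C_1/n$ once $C_0$ is large in terms of $T$. Slicing a cell and applying (S), we find at least $\lfloor nU/C_1\rfloor\geq nU/(2C_1)$ design points in its interior.

For $y\in\R^n$, let $Py$ be the function that equals, on each cell, the average of the $y_i$ over the design points interior to that cell. Jensen's inequality gives $\|Py\|_2^2\leq2C_1\|y\|^2/n$. For $x\in[0,1/2]^d$, define $w$ by $\langle w,y\rangle=KPy(x)$. Then
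\[
\|w\|\leq\|H\|_2\sqrt{2C_1/n}\lesssim(nV)^{-1/2}.
\]
Write $Ph$ for $P$ applied to the values of $h$ on the design. Both parts of Lemma \ref{lem:kernel} give
\[
|h(x)-\langle w,h\rangle|\leq|(I-K)h(x)|+\|H\|_1\|h-Ph\|_\infty\lesssim t+\|h\|_\infty/T,
\]
with a constant free of $T$. A large $T$ yields \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Since $s(\alpha\wedge\beta)-s(\alpha)=\sum_l(1/\beta_l-1/\alpha_l)_+$, condition \eqref{eq:pair} says that $s(\alpha\wedge\beta)\leq2+\max\{s(\alpha),s(\beta)\}$. If it holds, then $\delta_n(\alpha,\beta)\leq\epsilon_n(\alpha)\vee\epsilon_n(\beta)$ for $n\geq3$. If it fails for one pair, $\delta_n(\alpha,\beta)$ exceeds both rates by a power of $n$. The first claim now follows from Theorem \ref{th:main}.

On $\A(\alpha_0)$, both sums in \eqref{eq:pair} are at most $d/\alpha_0-d/\alpha_+$. Both equal this value for $\alpha=(u,\alpha_+,\dotsc,\alpha_+)$ and $\beta=(\alpha_+,u,\alpha_+,\dotsc,\alpha_+)$, where $1/u=d/\alpha_0-(d-1)/\alpha_+$. This gives \eqref{eq:limit}.
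\end{proof}

\subsection{Proof of Theorem \ref{th:two}}
We verify \eqref{eq:rep} with $r_n=\epsilon_n$ and $C_0=1$. Put $c=1/(4+2d/\alpha_-)$. Since $t\geq\epsilon_n(\alpha)\vee\epsilon_n(\beta)$, we have for large $N$
\begin{align}\label{eq:V}
V\geq n^{-1+4c}\geq N^{-1+3c}.
\end{align}
Let $k_0=\lceil2+2d/c\rceil$ and $L=2k_0+1$. Choose $t_0$ so small that $\bar a\leq1/(4L)$. For $i\geq1$, let $\Gamma_i$ be $\Gamma_1$ or $\Gamma_2$, and let $p_i$ be $1$ or $\sqrt p$, according as $i$ is odd or even. Thus $\Gamma_i^*=p_iN^{1/d}\tau(\mathcal O)$.

\medskip\noindent\emph{Step 1: the weights.} On bounded measurable functions on $\R^d$, define
\[
S_ih(x)=\det\Gamma_i\sum_{y\in\Gamma_i}H(y-x)h(y),\qquad E_i=K-S_i.
\]
By \eqref{eq:skr}, a box of volume $U\geq1/N$ contains $O(NU)$ points of $\Gamma_i$. The description of $H$ in Section \ref{sec:weights} therefore gives, uniformly in $x$,
\begin{align}\label{eq:S}
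\det\Gamma_i\sum_{y\in\Gamma_i}|H(y-x)|\lesssim1,\qquad(\det\Gamma_i)^2\sum_{y\in\Gamma_i}H(y-x)^2\lesssim\frac1{NV}.
\end{align}
In particular the $E_i$ are uniformly bounded operators for the supremum norm. Iterating the identity $I=S_i+(I-K)+E_i$, we get
\begin{align}\label{eq:tel}
h=\sum_{i=1}^LE_1\cdots E_{i-1}S_ih+\sum_{i=1}^LE_1\cdots E_{i-1}(I-K)h+E_1\cdots E_Lh.
\end{align}
Fix $x\in[0,1/2]^d$. As $h$ vanishes outside the cube, the first sum at $x$ is a linear form $\langle w,h\rangle$ in the values of $h$ on the design. By \eqref{eq:S} and the Cauchy--Schwarz inequality, $\|w\|\lesssim(nV)^{-1/2}$.

The second sum at $x$ involves $(I-K)h$ only on $[0,\frac12+2(L-1)\bar a]^d\subset[0,1-2\bar a]^d$. It is $O(t)$ by Lemma \ref{lem:kernel}(a). So \eqref{eq:rep} will follow from
\begin{align}\label{eq:nil}
\|E_1\cdots E_Lh\|_\infty\lesssim\|h\|_\infty/N.
\end{align}

\noindent\emph{Step 2: a band-limited kernel.} Let $M=N^{c/d}$. Take a smooth even $\chi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $\widetilde\kappa$ have Fourier transform $\widehat\kappa\,\chi(\cdot/M)$. Since $\widehat\kappa$ is a Schwartz function,
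\[
|\kappa(u)-\widetilde\kappa(u)|\leq C_AM^{-A}(1+|u|)^{-2}\qquad\text{for every }A>0.
\]
Define $\widetilde H$ and $\widetilde E_i$ as before, with $\widetilde\kappa$ in place of $\kappa$. By \eqref{eq:V}, all bandwidths lie in $[1/N,1]$. Taking $A=d(2d+1)/c$, we obtain
\[
|H(u)-\widetilde H(u)|\lesssim N^{2d}M^{-A}\prod_l(1+|u_l|)^{-2}=N^{-1}\prod_l(1+|u_l|)^{-2}.
\]
A unit cube contains $O(N)$ points of $\Gamma_i$, so $E_i-\widetilde E_i$ has operator norm $O(1/N)$. As $L$ is fixed, \eqref{eq:nil} follows if we show that $\widetilde E_1\cdots\widetilde E_Lh=0$.

\medskip\noindent\emph{Step 3: chains of frequencies.} The function $\mu(\xi)=\int\widetilde H(u)e^{2\pi\mathrm{i}\xi\cdot u}du$ vanishes outside $Q\cup Q'$, where
\[
Q=\prod_l[-M/a_l,M/a_l],\qquad Q'=\prod_l[-M/b_l,M/b_l].
\]
Since $h$ is bounded and compactly supported, $\widetilde E_Lh$ is a Schwartz function whose Fourier transform vanishes outside $Q\cup Q'$. If $g$ is a Schwartz function, so is $\widetilde E_ig$, and Poisson summation gives
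\[
\widehat{\widetilde E_ig}(\xi)=-\mu(\xi)\sum_{\gamma\in\Gamma_i^*\setminus\{0\}}\widehat g(\xi+\gamma).
\]
Suppose that $\widetilde E_1\cdots\widetilde E_Lh\neq0$. Applying this formula for $i=1,\dotsc,2k_0$, we find $\xi_0,\dotsc,\xi_{2k_0}\in Q\cup Q'$ and nonzero $z_1,\dotsc,z_{2k_0}\in\mathcal O$ with
\[
\xi_i-\xi_{i-1}=p_iN^{1/d}\tau(z_i).
\]
Put $q_l=2MN^{-1/d}/a_l$ and $q_l'=2MN^{-1/d}/b_l$. By \eqref{eq:V}, for large $N$ these numbers lie in $[1/N,N]$, and both $\prod_lq_l$ and $\prod_lq_l'$ are at most $2^dN^{-2c}\leq N^{-c}$.

If $\xi_{i-1}$ and $\xi_i$ both lay in $Q$, or both in $Q'$, then $\prod_l|\tau_l(z_i)|<1$. This is impossible for a nonzero algebraic integer. So the chain alternates between the two boxes. Exchanging their names if necessary, we have $\xi_i\in Q$ for even $i$ and $\xi_i\in Q'$ for odd $i$. The resulting bounds on $\xi_i-\xi_{i-1}$ and $\xi_{i+1}-\xi_{i-1}$ show that the $z_i$ solve the system \eqref{eq:system} of Lemma \ref{lem:chain}. That lemma excludes this for large $N$. Hence \eqref{eq:nil} holds, and Lemma \ref{lem:est} completes the proof.\qed

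\subsection{Proof of Theorem \ref{th:post}}
As in \cite{yrr}, we condition on all coefficients but one and then use the thresholding behaviour found in \cite{hrs}. We close the argument in a multiscale norm, so that no preliminary $L_2$-contraction is needed.

\medskip\noindent\emph{Step 1: the truncation.} Let $u(j)=\max_l\alpha_lj_l$. In both cases, for large $n$,
\begin{align}\label{eq:J}
2^{|j\vee j'|}\leq m_n\quad\text{for all }j,j'\in\J_n,\qquad\J_n\supset\{j:u(j)\leq u_n\}.
\end{align}
In case (a) this is immediate, with $u_n=\log_2m_n/(2s(\alpha))$. In case (b) we take $u_n=(1+\eta)\log_2n/(2+s(\alpha))$. To check the first property there, let $j,j'$ come from smoothness vectors $\beta,\beta'$ with $s(\beta')\leq s(\beta)$. Using $x\vee y=x+y-x\wedge y$ in each coordinate,
\[
\frac{|j\vee j'|}{(1+\eta)\log_2n}\leq\sum_l\max\Big\{\frac{1/\beta_l}{2+s(\beta)},\frac{1/\beta'_l}{2+s(\beta')}\Big\}\leq\frac{2s(\beta)-d/\alpha_+}{2+s(\beta)}\leq\frac{2d/\alpha_0-d/\alpha_+}{2+d/\alpha_0}<1.
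\]
So a small $\eta$ suffices. In both cases it is enough to prove contraction at rate $\epsilon_n(\alpha)+(\log n)^{2d}2^{-u_n}$. By \eqref{eq:J}, $\#\J_n\lesssim(\log n)^d$, and the prior has at most $n$ coefficients.

Whitney's inequality and the vanishing moments, applied in a coordinate attaining $u(j)$, show that the coefficients of $f_0$ satisfy
\begin{align}\label{eq:coef}
2^{|j|/2}|\theta^0_{j,k}|\lesssim2^{-u(j)}.
\end{align}
Also $\|\sum_k|\psi_{j,k}|\|_\infty\lesssim2^{|j|/2}$. Let $\rho$ be the part of the expansion of $f_0$ with $j\notin\J_n$. Then
\[
\|\rho\|_\infty\lesssim\sum_{j:u(j)>u_n}2^{-u(j)}\lesssim(\log n)^d2^{-u_n}.
\]

\noindent\emph{Step 2: the Gram matrix.} Write $\nu=(j,k)$, $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$ and $G_{\nu\nu'}=\langle\psi_\nu,\psi_{\nu'}\rangle_n$. Define
\[
\|\theta\|_\circ=\sum_{j\in\J_n}2^{|j|/2}\max_k|\theta_{j,k}|.
\]
By the Koksma--Hlawka inequality \cite{nied}, the design average of a product $\prod_lg_l(x_l)$ differs from its integral by at most $\disc_n\prod_l(\|g_l\|_\infty+\|g_l'\|_1)$. Thus $|(G-I)_{\nu\nu'}|\lesssim\disc_n2^{(|j|+|j'|)/2}$. For given $\nu$ and $j'$, only $O(2^{|j\vee j'|-|j|})$ of these entries are nonzero. By \eqref{eq:J} and (D), it follows that $1/2\leq G_{\nu\nu}\leq2$ for large $n$, and that the off-diagonal part $G'$ of $G$ satisfies
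\begin{align}\label{eq:gram}
\|G'\theta\|_\circ\lesssim(\log n)^d\,\disc_n\,m_n\|\theta\|_\circ\lesssim\|\theta\|_\circ/\log n.
\end{align}
The support of $\psi_\nu$ contains a fraction $O(2^{-|j|}+\disc_n)=O(2^{-|j|})$ of the design. So the numbers $\rho_\nu=\langle\rho,\psi_\nu\rangle_n$ satisfy $\|(\rho_\nu)\|_\circ\lesssim(\log n)^{2d}2^{-u_n}$.

\medskip\noindent\emph{Step 3: one coefficient at a time.} Let $t_n=\sqrt{\log n/n}$ and $e_\nu=\langle\varepsilon,\psi_\nu\rangle_n/G_{\nu\nu}$. The variance of $e_\nu$ is at most $2\sigma_+^2/n$. Hence $\max_\nu|e_\nu|\leq6\sigma_+t_n$ with probability $1-O(1/n)$, and we work on this event.

Given $\sigma$ and the other coefficients, the likelihood of $\theta_\nu$ is proportional to $\exp\{-nG_{\nu\nu}(\theta_\nu-z_\nu)^2/(2\sigma^2)\}$, where
\[
z_\nu=\theta^0_\nu+e_\nu+\zeta_\nu,\qquad\zeta_\nu=\big\{\rho_\nu-(G'(\theta-\theta^0))_\nu\big\}/G_{\nu\nu}.
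\]
Note that $z_\nu$ does not involve $\theta_\nu$. By Lemma \ref{lem:one} and a union bound, with posterior probability $1-O(1/n)$ the following holds for all $\nu$: $|\theta_\nu-z_\nu|\lesssim t_n$, and $\theta_\nu=0$ if $|z_\nu|\leq7\sigma_+t_n$.

On this event $|\theta_\nu-\theta_\nu^0|\lesssim t_n+|\zeta_\nu|$. If $\theta_\nu=0$, the error is $|\theta^0_\nu|$. If $\theta_\nu\neq0$, then $\sigma_+t_n\leq|\theta^0_\nu|+|\zeta_\nu|$. In every case,
\[
|\theta_\nu-\theta^0_\nu|\lesssim\min(t_n,|\theta^0_\nu|)+|\zeta_\nu|.
\]
Now \eqref{eq:coef}, \eqref{eq:gram} and Lemma \ref{lem:sum} give
\[
\|\theta-\theta^0\|_\circ\lesssim\epsilon_n(\alpha)+(\log n)^{2d}2^{-u_n}+\|\theta-\theta^0\|_\circ/\log n.
\]
For large $n$ the last term is absorbed on the left. The theorem follows because $\|f-f_0\|_\infty\lesssim\|\theta-\theta^0\|_\circ+\|\rho\|_\infty$.\qed

\section{Technical lemmas}\label{sec:tech}
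\begin{lemma}\label{lem:kernel}
In the notation of Section \ref{sec:weights}, let $h=f-g$ with $f\in\B^\alpha(R)$ and $g\in\B^\beta(R)$.\\
(a) $|(I-K)h|\lesssim t$ on $[0,1-2\bar a]^d$.\\
(b) If $x,x'\in[0,1]^d$ and $\max_l|x_l-x'_l|\leq1/10$, then
\[
|h(x)-h(x')|\lesssim t+\|h\|_\infty\sum_l\frac{|x_l-x'_l|}{a_l\wedge b_l}.
\]
\end{lemma}
\begin{proof}
By the definition of $\kappa$,
\[
f(x)-\int\kappa(u)f(x+a_lue_l)\,du=(-1)^m\int\phi(u)\Delta^m_{a_lue_l}f(x)\,du.
\]
For $x$ in the cube with $x_l\leq1-a_l$, this is $O(a_l^{\alpha_l})=O(t)$. Let $K_a$ and $K_b$ be the operators with kernels $H_a$ and $H_b$. Telescoping over the coordinates gives $|(I-K_a)f|\lesssim t$ on $[0,1-\bar a]^d$, and the same holds for $(I-K_b)g$. The two operators commute, so
\[
(I-K)h=(I-K_b)(I-K_a)f-(I-K_a)(I-K_b)g.
\]
This proves (a).

The classes are invariant under reflections of the coordinates, so in (b) we may assume $x\in[0,1/2]^d$. Then (a) applies at $x$ and at $x'$. It remains to note that $|\partial_lKh|\leq\|\partial_lH\|_1\|h\|_\infty\lesssim\|h\|_\infty/(a_l\wedge b_l)$.
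\end{proof}

We use the subspace theorem over $F$ in the following form; see Schmidt \cite{schmidt} and Chapter 7 of Bombieri and Gubler \cite{bg}. For $y\in\mathcal O^D$, let $\tau_ly=(\tau_l(y_1),\dotsc,\tau_l(y_D))$ and $\mathrm{size}(y)=\max_{l,i}|\tau_l(y_i)|$.

\begin{theorem}[Schmidt]\label{th:schmidt}
Let $D\geq2$ and $c>0$. For each $l=1,\dotsc,d$, let $\ell_{l,1},\dotsc,\ell_{l,D}$ be linearly independent linear forms in $D$ variables with real algebraic coefficients. The nonzero $y\in\mathcal O^D$ satisfying
\[
\prod_{l=1}^d\prod_{i=1}^D|\ell_{l,i}(\tau_ly)|\leq\mathrm{size}(y)^{-c}
\]
lie in finitely many proper subspaces of $F^D$.
\end{theorem}

\begin{lemma}[No long chains]\label{lem:chain}
Let $c>0$ and $k_0=\lceil2+2d/c\rceil$. Let $p_i=1$ for odd $i$ and $p_i=\sqrt p$ for even $i$. There is $N_0$ such that the following holds for $N\geq N_0$. If $q,q'\in[1/N,N]^d$ satisfy $\prod_lq_l\leq N^{-c}$ and $\prod_lq_l'\leq N^{-c}$, then there are no $z_1,\dotsc,z_{2k_0}\in\mathcal O\setminus\{0\}$ such that, for all $l$ and all $i$ for which the expressions are defined,
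\begin{align}\label{eq:system}
|\tau_l(z_i)|\leq q_l\vee q_l',\qquad
|p_i\tau_l(z_i)+p_{i+1}\tau_l(z_{i+1})|\leq\begin{cases}q_l,&i\text{ odd},\\ q_l',&i\text{ even}.\end{cases}
\end{align}
\end{lemma}
\begin{proof}
Suppose that solutions $z^{(N)}$ exist along a sequence $N\to\infty$, with $q,q'$ depending on $N$. Let $U\subset F^{2k_0}$ be a subspace of least dimension that contains $z^{(N)}$ for infinitely many $N$, and keep only these $N$. Every proper subspace of $U$ then contains $z^{(N)}$ for only finitely many $N$.

\medskip\noindent\emph{Choice of a window.} For $1\leq k\leq k_0$, let $I_k=\{k_0-k+1,\dotsc,k_0+k\}$. Let $U_k$ be the projection of $U$ onto the coordinates in $I_k$, and let $D_k=\dim U_k$. Then $D_1\geq1$ and $0\leq D_k-D_{k-1}\leq2$. We claim that for some $k\geq2$,
\begin{align}\label{eq:window}
-cD_{k-1}+d(D_k-D_{k-1})\leq-c.
\end{align}
This is clear if $D_k=D_{k-1}$ for some $k$. Otherwise $D_{k_0-1}\geq k_0-1\geq1+2d/c$, and $k=k_0$ works.

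Fix such a $k$, and write $D=D_k$ and $D'=D_{k-1}$. Choose $D$ of the coordinates in $I_k$ that identify $U_k$ with $F^D$. The image $y^{(N)}$ of $z^{(N)}$ is then a nonzero vector in $\mathcal O^D$ of size at most $N$. The preimage in $U$ of a proper subspace of $F^D$ is proper, so no proper subspace contains $y^{(N)}$ for infinitely many $N$.

\medskip\noindent\emph{A rank bound.} Each coordinate $z_i$, $i\in I_k$, is a linear form in $y$ with coefficients in $F$. Fix a parity, and consider the forms
\[
p_iz_i+p_{i+1}z_{i+1},\qquad i,i+1\in I_k,\quad i\text{ of that parity}.
\]
Let $r$ be their rank over $F(\sqrt p)$. The automorphism $\sqrt p\mapsto-\sqrt p$ over $F$ sends them to another family of rank $r$. A form and its conjugate span $z_i$ and $z_{i+1}$. Every index in $I_{k-1}$ belongs to one of the pairs used, so the two families together have rank at least $D'$. Hence
\[
r\geq D'/2\qquad\text{for each parity}.
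\]
Since $p$ is not a square in $F$, each $\tau_l$ extends to a real embedding of $F(\sqrt p)$ that sends $\sqrt p$ to the positive root. Applying this embedding to the coefficients preserves the rank. The forms so obtained, evaluated at $\tau_ly^{(N)}$, are the sums in \eqref{eq:system}.

\medskip\noindent\emph{The product of the forms.} For each $l$, take the parity whose bound in \eqref{eq:system} is $q_l\wedge q_l'$. Choose $\lceil D'/2\rceil$ independent forms of that parity, and complete them by coordinates of $y$ to a basis $\ell_{l,1},\dotsc,\ell_{l,D}$. There are finitely many possible choices, so along a subsequence the forms do not depend on $N$. By \eqref{eq:system} and \eqref{eq:window},
\begin{align*}
\prod_{l,i}|\ell_{l,i}(\tau_ly^{(N)})|&\leq\prod_l(q_l\wedge q_l')^{D'/2}(q_l\vee q_l')^{D-D'/2}=\prod_l(q_lq_l')^{D'/2}(q_l\vee q_l')^{D-D'}\\
&\leq N^{-cD'+d(D-D')}\leq N^{-c}.
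\end{align*}
If $D=1$, the left side is a fixed positive multiple of the absolute norm of a nonzero algebraic integer, so it cannot tend to zero. If $D\geq2$, then $N^{-c}\leq\mathrm{size}(y^{(N)})^{-c}$, and Theorem \ref{th:schmidt} yields a proper subspace containing $y^{(N)}$ for infinitely many $N$. Both cases are contradictory.
\end{proof}

\begin{lemma}\label{lem:one}
Let $t_n=\sqrt{\log n/n}$, $z\in\R$ and $\sigma_-^2/(2n)\leq v^2\leq2\sigma_+^2/n$. Let $\theta$ have density proportional to $\exp\{-(\theta-z)^2/(2v^2)\}$ with respect to the one-dimensional prior in \eqref{eq:prior}. There is a constant $C$ such that, with probability $1-O(n^{-2})$ uniformly in $z$ and $v$, we have $|\theta-z|\leq Ct_n$, and also $\theta=0$ if $|z|\leq7\sigma_+t_n$.
\end{lemma}
\begin{proof}
Since $\big||\theta|-|z|\big|\leq|\theta-z|$, we have $\int e^{-(\theta-z)^2/(2v^2)-|\theta|}d\theta\asymp ve^{-|z|}$. The odds of $\theta\neq0$ against $\theta=0$ are therefore of order
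\[
n^{-\lambda-1/2}\exp\{z^2/(2v^2)-|z|\}.
\]
By the choice of $\lambda$, they are $O(n^{-2})$ if $|z|\leq7\sigma_+t_n$. They exceed $n^2$ if $|z|>Ct_n$ and $C$ is large. Finally, given $\theta\neq0$, the density of $x=\theta-z$ is $O(v^{-1}e^{-x^2/(2v^2)+|x|})$. For large $C$, this gives mass $O(n^{-2})$ to $\{|x|>Ct_n\}$.
\end{proof}

\begin{lemma}\label{lem:sum}
With $u(j)=\max_l\alpha_lj_l$ and $t_n=\sqrt{\log n/n}$,
\[
\sum_{j\in\mathbb{N}_0^d}\min\{2^{|j|/2}t_n,2^{-u(j)}\}\lesssim\epsilon_n(\alpha).
\]
\end{lemma}
\begin{proof}
Write $s=s(\alpha)$ and $\epsilon=\epsilon_n(\alpha)=2^{-u_0}$, so that $t_n=\epsilon^{1+s/2}$. For $\gamma\in\{1,1/(2+s)\}$ and $u\geq0$, summing geometric series gives $\sum_{u(j)\leq u}2^{\gamma|j|/2}\lesssim2^{\gamma us/2}$. With $\gamma=1$, this shows that the terms with $u(j)\leq u_0$ contribute $O(\epsilon)$.

For the terms with $u_0+i<u(j)\leq u_0+i+1$, $i\geq0$, use $\min(x,y)\leq x^\gamma y^{1-\gamma}$ with $\gamma=1/(2+s)$. Their contribution is at most a multiple of
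\[
(\epsilon2^{is/2})^\gamma(\epsilon2^{-i})^{1-\gamma}=\epsilon2^{-i/2},
\]
which is summable over $i$.
\end{proof}

\end{document}
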